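# Optimal Separation Rates for Testing against Deep Compositional Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider goodness-of-fit testing for the regression function of a binary or bounded label. The alternative is a composition of $q+1$ layers of Hölder functions, each depending on a few variables. We determine the minimax separation rate up to logarithmic factors, for any depth and any smoothness indices, when the layers are sufficiently wide and allow at least two variables per function. If $q\ge1$ and every function has smoothness $\beta\ge1$ and $t$ variables, the rate is
$$n^{-\frac{2\beta^2}{4\beta^2+(\beta+1)t}}.$$
The exponent does not depend on the input dimension. For $\beta>1$, this rate is polynomially faster than the estimation rate and polynomially slower than Ingster's rate in dimension $t$. In general, testing is as hard as estimation exactly when a hardest layer precedes a layer of smoothness at most one. The upper bound rests on an oracle inequality for tests over sums of linear spaces and on a multiscale linearization of deep compositions.

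## 1 Introduction

This paper asks how many observations are needed to detect a deep compositional signal, as opposed to learning it.

We begin with the setting. Let $P$ be a distribution on $[-1,1]^d\times[-1,1]$, with regression function $f_P(x)=\mathbb E[Y\mid X=x]$. For binary labels $Y\in\{-1,1\}$, the conditional class probability is $(1+f_P)/2$. Fix a known probability measure $\mu$ on $[-1,1]^d$ and a number $\Lambda\ge1$. Let $\mathcal P_\Lambda$ consist of all $P$ with $\Lambda^{-1}\le \mathrm dP_X/\mathrm d\mu\le\Lambda$. Given a measurable $f_0$ with values in $[-1,1]$, a class $\mathcal G$, and $2n$ independent observations from $P\in\mathcal P_\Lambda$, we test
$$H_0:\ f_P=f_0\qquad\text{against}\qquad H_1:\ f_P\in\mathcal G,\quad \|f_P-f_0\|_{L^p(\mu)}\ge\varepsilon. \tag{1}$$
Fix $\delta\in(0,1/2)$. The *minimax separation rate* $\varepsilon_n^*$ is the infimum of those $\varepsilon$ for which some test has both error probabilities at most $\delta$.

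Problem (1) asks whether a given probabilistic classifier is correct. For binary labels, $f_0=0$, $p=1$ and $P_X=\mu$, it asks whether the labels are fair coin flips or some classifier has accuracy at least $(1+\varepsilon)/2$.

Our class $\mathcal G$ is the compositional class of Schmidt-Hieber [16]. Its members have the form $g_q\circ\cdots\circ g_0$. Layer $g_l$ has $d_l$ inputs, and each of its components is a Hölder-$\beta_l$ function of at most $t_l$ of them (see Appendix A). Put
$$\Gamma_j=\prod_{l>j}(\beta_l\wedge1),\qquad \rho_j=\frac{t_j}{\beta_j\Gamma_j},\qquad \rho=\max_j\rho_j .$$
The rate of estimation is governed by $\rho$. We show that the rate of testing is governed by
$$\tau=\max_{0\le j\le q}\ \max\Big\{\kappa_j,\ \frac{\rho_j+\kappa_j}{2}\Big\},\qquad\text{where }\ \kappa_0=0,\quad \kappa_j=\frac{\max_{i<j}\rho_i}{\beta_j\vee1}. \tag{2}$$

Learning under compositional assumptions has been studied extensively. In [16], the minimax $L^2$ estimation rate is shown to be $n^{-1/(2+\rho)}$ up to logarithms, and ReLU networks attain it; see also [10, 14]. When all layers have the same parameters, [19] shows that this is also the optimal rate for the excess misclassification error in the absence of a noise condition.

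Testing is well understood for classical smoothness classes. For Hölder-$\beta$ functions of $t$ variables, Ingster's separation rate is $n^{-1/(2+\rho/2)}$ with $\rho=t/\beta$ [7]. The same halving of the complexity exponent occurs for several other classes [6], and detection rates are known for sparse additive functions [4]. Tests built from neural networks are widely used [12, 13], but optimality results for learned tests, such as [2, 5], concern discrete or classical smoothness classes.

For compositional classes, these results give two bounds. A regression estimator can be turned into a test that attains the estimation rate [8]. Placing Ingster's construction in a single layer gives the lower bound $n^{-1/(2+\rho/2)}$. To our knowledge, the polynomial gap between these bounds had not been closed. We show that in general neither is sharp.

Our contributions are as follows.

- Theorem 1 is an oracle inequality for testing against sums of linear spaces, each chosen from a finite family. A space of large dimension does not pay for the large families from which the smaller spaces are chosen.
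- Theorem 2 approximates every compositional function by such a sum. Theorem 3 deduces that $\varepsilon_n^*\lesssim n^{-1/(2+\tau)}\log n$ for $p\le2$, for every architecture, every $\mu$ and every $f_0$.
- Theorem 4 gives a lower bound that matches up to logarithms. It holds already for uniform inputs, binary labels and $f_0=0$, under a condition on the widths and the numbers of variables.

Section 2 presents the oracle inequality, Section 3 the upper bounds, and Section 4 the lower bound. Section 5 lists the remaining questions. Appendix A contains definitions and standard facts, Appendix B the proofs, and Appendix C two complements.

### 1.1 Conventions and Notations

We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$ when $p<\infty$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$, and $\|\cdot\|_\infty$ for the supremum norm. The Euclidean norm is $|\cdot|$. The signed power is $[x]^a=\operatorname{sgn}(x)|x|^a$. We set $\alpha_l=\beta_l\wedge1$ and $\gamma_l=\beta_l\vee1$. Empty products equal $1$, and empty maxima equal $0$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\delta$, $\Lambda$ and the parameters of $\mathcal G$.

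## 2 An Oracle Inequality for Testing

Let $\mathcal V_1,\dots,\mathcal V_L$ be finite nonempty families of linear spaces of bounded measurable functions. Suppose that every space in $\mathcal V_k$ has dimension at most $D_k$, and put
$$E_k=k+\sum_{l\le k}\log\#\mathcal V_l .$$

For each $k\le L$ and each tuple $(V_1,\dots,V_k)\in\mathcal V_1\times\dots\times\mathcal V_k$, consider the orthogonal complement of $V_1+\dots+V_{k-1}$ in $V_1+\dots+V_k$, taken in $L^2(\mu)$. Let $\Phi$ be a vector of functions forming an orthonormal basis of this complement. With $\xi_i=Y_i-f_0(X_i)$, define
$$\hat\theta=\frac1n\sum_{i\le n}\xi_i\Phi(X_i),\qquad \hat h=\hat\theta\cdot\Phi,\qquad Z=\frac{\sum_{i>n}\xi_i\hat h(X_i)}{\big(\sum_{i>n}\hat h(X_i)^2\big)^{1/2}},$$
where $0/0=0$. The test rejects $H_0$ if $Z>\sqrt{2E_k+2\log(1/\delta)}$ for some $k$ and some tuple of length $k$.

**Theorem 1.** *If $f_P=f_0$, this test rejects with probability at most $\delta$, whatever $P_X$ is. Moreover, there is a constant $C$, depending only on $(\delta,\Lambda)$, such that the test rejects with probability at least $1-\delta$ whenever $P\in\mathcal P_\Lambda$ and $\Delta=f_P-f_0$ satisfies*
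$$\|\Delta\|_2^2\ \ge\ C\Big(\min_{V_1,\dots,V_L}\ \min_{v\in V_1+\dots+V_L}\|\Delta-v\|_2^2+\frac1n\sum_{k=1}^L\big(\sqrt{D_kE_k}+E_k\big)\Big). \tag{3}$$

Appendix B.1 contains the proof. Multiple testing over a family of linear spaces, at cost $\sqrt{DE}+E$, goes back to Baraud, Huet and Laurent [1]. The split-sample statistic $Z$ is of the kind studied in [9].

The point of (3) is that $D_k$ is multiplied only by the entropy of the families with index at most $k$. Treating $V_1+\dots+V_L$ as a single model would multiply the largest dimension by the total entropy. Testing each $V_k$ separately would not justify (3) either, because the summands may cancel and leave a signal that is nearly orthogonal to every $V_k$. Successive orthogonalization, starting from the smallest families, avoids both problems.

## 3 Separation Upper Bounds

To apply Theorem 1, we need to trade dimension against entropy at every scale. The next result does so. It is a multiscale variant of approximation from a library of linear spaces, in the sense of Temlyakov [18].

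**Theorem 2.** *For every integer $L\ge1$ there are finite families $\mathcal V_1,\dots,\mathcal V_{L+1}$ of linear spaces of bounded measurable functions with the following properties.*

1. *For $k\le L$, the spaces in $\mathcal V_k$ have dimension $\lesssim2^{2L-k}$, and $\log\#\mathcal V_k\lesssim2^k$.*
2. *The spaces in $\mathcal V_{L+1}$ have dimension at most one, and $\log\#\mathcal V_{L+1}\lesssim L2^L$.*
3. *For every $f\in\mathcal G$ there are $V_k\in\mathcal V_k$ and $v\in V_1+\dots+V_{L+1}$ with $\|f-v\|_\infty\lesssim L\,2^{-L/\tau}$.*

The proof is in Appendix B.2. Informally, formula (2) arises as follows. At accuracy $\epsilon$, a function in layer $j$ has about $\epsilon^{-\rho_j}$ relevant coefficients. If the later layers are smooth, the finest coefficients act almost linearly on the output. To identify the functions that they multiply, we need the input of layer $j$ only up to the width of one cell. This costs entropy $\epsilon^{-\kappa_j}$. When $\beta_j>1$, that is far less than the cost of learning the earlier layers to accuracy $\epsilon$. The cost $\sqrt{DE}+E$ then gives (2).

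**Theorem 3.** *Let $n\ge2$. For every compositional class $\mathcal G$, every $\mu$ and every $f_0$, there is a test of level $\delta$ that rejects with probability at least $1-\delta$ whenever*
$$P\in\mathcal P_\Lambda,\qquad f_P\in\mathcal G,\qquad \|f_P-f_0\|_2\ge C\,n^{-1/(2+\tau)}\log n .$$
*The constant $C$ does not depend on $\mu$ or $f_0$.*

The proof is in Appendix B.3. The null function need not belong to $\mathcal G$. The test does not know which variables each component uses, and it does not know the density of $P_X$.

## 4 Minimax Lower Rates

For the lower bound we assume that
$$t_l\ge2\quad(0\le l\le q),\qquad d_l\ge3\max_kt_k-2\quad(0\le l<q). \tag{4}$$
Some condition on the dimensions is necessary; see Appendix C. In this section $\mu$ is uniform on $[-1,1]^d$. We write $P_f$ for the distribution with $X\sim\mu$, $Y\in\{-1,1\}$ and regression function $f$.

**Theorem 4.** *Assume (4). There is a constant $C$ such that, with $\varepsilon_n=n^{-1/(2+\tau)}(\log n)^{-C}$,*
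$$\liminf_{n\to\infty}\ \inf_{\rm tests}\Big\{P_0^{\otimes2n}(\text{reject})+\sup_{f\in\mathcal G,\ \|f\|_1\ge\varepsilon_n}P_f^{\otimes2n}(\text{accept})\Big\}\ge1 .$$

The proof is in Appendix B.4. It uses the second moment method [7], and it carries perturbations through later layers by power maps, as in [16, 19]. The new ingredient is that two layers are randomized together. One layer carries a random sign pattern, and an earlier layer displaces its input by a random field. The resulting problem resembles the detection of a rank-one matrix [15].

**Corollary 5.** *Assume (4), and let $\mu$ be uniform, $f_0=0$ and $1\le p\le2$. Then $\varepsilon_n^*=n^{-1/(2+\tau)}$ up to logarithmic factors. Furthermore:*

1. *We have $\rho/2\le\tau\le\rho$. The equality $\tau=\rho$ holds if and only if there are $i<j$ with $\rho_i=\rho$ and $\beta_j\le1$.*
2. *If $q\ge1$ and $(\beta_l,t_l)=(\beta,t)$ for all $l$, then*
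$$\tau=\frac{t}{2\beta(\beta\wedge1)^q}\Big(1+\frac1{\beta\vee1}\Big).$$

The rate follows from Theorems 3 and 4, because $\|\cdot\|_1\le\|\cdot\|_p\le\|\cdot\|_2$. For item 1, note that $\rho_j\le\rho$ and $\kappa_j\le\rho$, so $\tau=\rho$ exactly when some $\kappa_j$ equals $\rho$. Item 2 follows by substitution into (2).

For identical layers with $\beta>1$, three different rates appear.

| Task | Rate, up to logarithms | $\beta=2,\ t=4$ |
|---|---|---|
| Testing against one Hölder function of $t$ variables | $n^{-2\beta/(4\beta+t)}$ | $n^{-1/3}$ |
| Testing against a composition | $n^{-2\beta/(4\beta+t+t/\beta)}$ | $n^{-2/7}$ |
| Estimation, in either class | $n^{-2\beta/(4\beta+2t)}$ | $n^{-1/4}$ |

Thus composition leaves the estimation exponent unchanged, but it raises the effective dimension for testing from $t$ to $t+t/\beta$. The whole increase occurs when the second layer is added.

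## 5 Conclusion and Future Work

Under (4), the exponent $\tau$ determines the difficulty of detecting a compositional signal. Several questions remain.

Our bounds differ by logarithmic factors, and the lower bound concerns the null $f_0=0$. Theorem 3 also covers narrow architectures and univariate layers, but it need not be sharp for them. The test enumerates exponentially many spaces, and we make no claim about computational efficiency. Finally, its power guarantee requires $P_X$ to be comparable to a known measure. We do not know the rate for a completely unknown input distribution.

## Appendix A. Detailed Definitions and Standard Facts

Let $g$ be defined on a cube in $\mathbb R^t$ or on all of $\mathbb R^t$, and put $k=\lceil\beta\rceil-1$. The Hölder norm is
$$\|g\|_{C^\beta}=\max_{|a|_1\le k}\|D^ag\|_\infty+\max_{|a|_1=k}\ \sup_{x\ne y}\frac{|D^ag(x)-D^ag(y)|}{|x-y|^{\beta-k}} .$$
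A bound on this norm makes $g$ Hölder continuous with exponent $\beta\wedge1$. If $\beta>1$, it also makes $\nabla g$ bounded and Hölder continuous with exponent $(\beta\wedge2)-1$.

Fix $q\ge0$, $r>0$, widths $d_0=d,d_1,\dots,d_q,d_{q+1}=1$, integers $1\le t_l\le d_l$, and indices $\beta_l>0$. The class $\mathcal G$ consists of all $g_q\circ\cdots\circ g_0$ with $g_l:[-1,1]^{d_l}\to[-1,1]^{d_{l+1}}$, where every component of $g_l$ is a function of $t_l$ coordinates with $C^{\beta_l}$ norm at most $r$. We call these $t_l$-variate functions *gates*. The choice of coordinates for all gates is the *wiring*. There are finitely many wirings. A wiring together with its gates is a *network*.

We use the following facts.

**(F1) Scaling.** Let $R\ge1$. If all derivatives of $g$ of order $k\le\lceil\beta\rceil$ are $\lesssim R^k$, then $\|g\|_{C^\beta}\lesssim R^\beta$. To see this, treat $|x-y|\le1/R$ and $|x-y|>1/R$ separately.

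**(F2) Extension** [17, Chapter VI]. A $C^\beta$ function on $[-1,1]^t$ extends to $\mathbb R^t$ with comparable norm. After multiplying by a smooth cutoff and periodizing, we may take the extension to be 4-periodic in each variable.

**(F3) Entropy** [11]. For $0<\epsilon\le1$, a bounded subset of $C^\beta$ on a $t$-dimensional cube contains a uniform $\epsilon$-net of log-cardinality $\lesssim\epsilon^{-t/\beta}$.

**(F4) McDiarmid's inequality.** Suppose $W$ is a function of independent variables and changes by at most $c_k$ when the $k$-th variable changes. Then $\mathbb P(|W-\mathbb EW|>z)\le2\exp(-2z^2/\sum_kc_k^2)$.

**(F5) Finner's inequality** [3]. Suppose $W_1,\dots,W_N\ge0$ are functions of independent variables, and each variable enters at most $k$ of them. Then $\mathbb E\prod_aW_a\le\prod_a(\mathbb EW_a^k)^{1/k}$.

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 1

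*Level.* Suppose $f_P=f_0$. Condition on the first $n$ observations and on all inputs. The variables $\xi_i$, $i>n$, are then independent and centered, and each lies in an interval of length 2. Hoeffding's inequality gives $\mathbb P(Z>z)\le e^{-z^2/2}$. There are $e^{E_k-k}$ tuples of length $k$. The rejection probability is therefore at most $\delta\sum_{k\ge1}e^{-k}\le\delta$.

*Power.* Let $W=V_1+\dots+V_L$ attain the minimum in (3). Let $\Pi$ be the orthogonal projection onto $W$, and let $\pi=\mathrm dP_X/\mathrm d\mu$. If $C\ge4\Lambda^4$, then
$$\|\Pi(\pi\Delta)\|_2\|\Delta\|_2\ge\langle\pi\Delta,\Pi\Delta\rangle\ge\Lambda^{-1}\|\Delta\|_2^2-\Lambda\|\Delta\|_2\|\Delta-\Pi\Delta\|_2\ge\frac{\|\Delta\|_2^2}{2\Lambda}.$$

The space $W$ is the orthogonal sum of the $L$ complements defined by the initial segments of $(V_1,\dots,V_L)$. For each complement, $\theta=\mathbb E[\xi\Phi(X)]$ is the coefficient vector of the projection of $\pi\Delta$ onto it. The values $|\theta|^2$ therefore sum to at least $\|\Delta\|_2^2/(4\Lambda^2)$. By (3), for some $k$ the corresponding vector satisfies
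$$s:=n|\theta|^2\ge C'\big(\sqrt{D_kE_k}+E_k\big),\qquad C'=C/(4\Lambda^2).$$

Fix this $k$. We have $|\xi|\le2$ and $\mathbb E(w\cdot\Phi(X))^2\le\Lambda|w|^2$ for every vector $w$. Put $B=16\Lambda/\delta$. By Markov's inequality, each of the following four bounds fails with probability at most $\delta/4$; for the last two we condition on the first half of the sample:
$$|(\hat\theta-\theta)\cdot\theta|^2\le\frac{B|\theta|^2}{n},\qquad|\hat\theta-\theta|^2\le\frac{BD_k}{n},$$
$$\sum_{i>n}\hat h(X_i)^2\le Bn|\hat\theta|^2,\qquad\Big|\sum_{i>n}\xi_i\hat h(X_i)-n\,\theta\cdot\hat\theta\Big|^2\le Bn|\hat\theta|^2 .$$

Suppose all four hold and $C'\ge4B$. The first gives $n\,\theta\cdot\hat\theta\ge s-\sqrt{Bs}\ge s/2$. The second gives $n|\hat\theta|^2\le2(s+BD_k)$. The last two then give
$$Z\ge\frac{s}{2\sqrt{2B(s+BD_k)}}-1,$$
provided that the right side is positive. Finally,
$$\frac{s^2}{s+BD_k}\ge\frac12\min\Big\{s,\frac{s^2}{BD_k}\Big\}\ge\frac{C'E_k}{2}.$$
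Since $E_k\ge1$, the statistic $Z$ exceeds its threshold once $C$ is large enough in terms of $(\delta,\Lambda)$. ∎

### B.2 Proof of Theorem 2

By (F2), we regard each gate as a 4-periodic function on Euclidean space, with Hölder norm at most a constant $C_0$. This does not change the composition on $[-1,1]^d$. It allows us to perturb gates without restricting their ranges.

For a gate $g$ with parameters $(\beta,t)$ and $m\ge1$, call $g'$ an *$m$-approximation* of $g$ if
$$\|g'\|_{C^\beta}\lesssim1,\qquad\|g'-g\|_\infty\lesssim m^{-\beta/t},\qquad\text{and, when }\beta>1,\quad\|\nabla g'-\nabla g\|_\infty\lesssim m^{-(\beta-1)/t}.$$

**Lemma B.1.** *Fix $(\beta,t)$.*

*(a) There are increasing linear spaces $\mathcal S_m$, $m\ge1$, with $\dim\mathcal S_m\lesssim m$, such that every gate $g$ has an $m$-approximation $g^{[m]}\in\mathcal S_m$.*

*(b) For every $H\ge1$ there is a finite set of log-cardinality $\lesssim H$ that contains an $H$-approximation of every gate.*

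*Proof.* (a) Let $\mathcal K$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]^t$ and equals 1 near the origin. Put $N=m^{1/t}$, $\mathcal K_N=N^t\mathcal K(N\cdot)$ and $g^{[m]}=\mathcal K_N*g$. This is a 4-periodic trigonometric polynomial with frequencies in $[-N,N]^t$. Such polynomials form a space of dimension $\lesssim m$.

Convolution increases the Hölder norm by a factor of at most $\int|\mathcal K|$. The kernel has integral one, and all its moments of positive order vanish. Taylor's formula, applied to $g$ and, when $\beta>1$, to $\nabla g$, gives the two error bounds.

(b) By (F3), take an $H^{-\beta/t}$-net within the set of 4-periodic functions of norm at most $C_0$. Let $\tilde g$ be a net point for $g$, and put $N=H^{1/t}$. If $\beta>1$, then
$$\nabla(\tilde g-g)=\nabla(\tilde g-\tilde g^{[H]})+(\nabla\mathcal K_N)*(\tilde g-g)+\nabla(g^{[H]}-g).$$
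Each term is $\lesssim N^{1-\beta}$. ∎

**Lemma B.2.** *Consider two networks with the same wiring, whose gates have Hölder norms $\lesssim1$. Suppose that corresponding gates in layer $i$ differ uniformly by $\lesssim b_i^{1/\Gamma_i}$. Put $B_l=\max_{i<l}b_i$. Then, for $1\le l\le q$, the inputs to layer $l$ differ by $\lesssim B_l^{1/\Gamma_{l-1}}$. The outputs differ by $\lesssim B_{q+1}$.*

*Proof.* Let $e_l$ be the uniform distance between the inputs to layer $l$, and let $e_{q+1}$ be the distance between the outputs. Then $e_0=0$ and $e_{l+1}\lesssim b_l^{1/\Gamma_l}+e_l^{\alpha_l}$. The claim follows by induction, because $\Gamma_{l-1}=\alpha_l\Gamma_l$ and $\Gamma_q=1$. ∎

The next lemma is where the value of $\tau$ matters.

**Lemma B.3.** *Let $0<\epsilon<1$, $mH=\epsilon^{-2\tau}$ and $\epsilon^{-\tau}\le m<\epsilon^{-\rho_j}$. Put $a=m^{-1/\rho_j}$ and $b_i=H^{-1/\rho_i}$. Then $\beta_l>1$ for every $l>j$, and*

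1. *$a^{1-1/\gamma_j}\,b_i\le\epsilon$ for $i<j$;*
2. *$a\,b_l^{1-1/\beta_l}\le\epsilon$ for $l>j$;*
3. *$a\,b_i^{(\beta_l\wedge2)-1}\le\epsilon$ for $l>j$ and $i<l$.*

*Proof.* By (2), for all $i$ and all $l>i$,
$$2\tau\ge\rho_i,\qquad2\tau\ge\rho_l+\rho_i/\gamma_l,\qquad\tau\ge\rho_i/\gamma_l. \tag{B.1}$$
The hypothesis gives $\tau<\rho_j$. The last inequality in (B.1) therefore forces $\beta_l>1$ for $l>j$.

Write $a=\epsilon^x$ and $H=\epsilon^{-\nu}$. Then
$$\tau/\rho_j\le x<1,\qquad\nu=2\tau-x\rho_j,\qquad b_i=\epsilon^{\nu/\rho_i}.$$

For item 1, a convex combination of the inequalities in (B.1) gives
$$2\tau\ge x(\rho_j+\rho_i/\gamma_j)+(1-x)\rho_i .$$
Hence $\nu/\rho_i\ge1-x(1-1/\gamma_j)$, as required.

For item 2, we have $x\ge1/\beta_l$. So $x=1-s(1-1/\beta_l)$ for some $s\in[0,1]$, and
$$2\tau\ge s(\rho_l+\rho_j/\beta_l)+(1-s)\rho_j=s\rho_l+x\rho_j .$$
Hence $\nu/\rho_l\ge s$, which gives $x+(1-1/\beta_l)\nu/\rho_l\ge1$.

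For item 3, put $w=\beta_l\wedge2$. By (B.1), $\tau\ge\rho_i/w$ and $\tau\ge\rho_j/w$. So $x=1-s(1-1/w)$ for some $s\in[0,1]$, and
$$2\tau\ge s(\rho_i+\rho_j)/w+(1-s)\rho_j=s\rho_i/w+x\rho_j .$$
Hence $\nu/\rho_i\ge s/w$, which gives $x+(w-1)\nu/\rho_i\ge1$. ∎

*Proof of Theorem 2.* Put $M=2^L$, $\epsilon=M^{-1/\tau}$ and $m_k=2^{2L-k}$. Fix a network representing $f\in\mathcal G$. Let $F_m$ be the output of the network in which every gate $g$ is replaced by $g^{[m]}$. Then
$$f=(f-F_{M^2})+\sum_{k=1}^L(F_{2m_k}-F_{m_k})+F_M. \tag{B.2}$$
We use repeatedly that $m^{-\beta_i/t_i}=(m^{-1/\rho_i})^{1/\Gamma_i}$.

*The first and last terms.* Lemma B.2 and (B.1) give $\|f-F_{M^2}\|_\infty\lesssim M^{-2/\rho}\le\epsilon$.

Each gate of $F_M$ ranges over a uniformly bounded subset of a space of dimension $\lesssim M$. By the volume bound, this subset contains an $\epsilon^{1/\Gamma_0}$-net of log-cardinality $\lesssim ML$. Let $\mathcal V_{L+1}$ consist of the spans of the individual networks built from these nets, over all wirings. By Lemma B.2, one of these networks is within $C\epsilon$ of $F_M$.

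*The increments.* Fix $k\le L$, and write $m=m_k$ and $H=2^k$. Then $H\le M\le m$ and $mH=\epsilon^{-2\tau}$. Put $b_i=H^{-1/\rho_i}$ and $B_l=\max_{i<l}b_i$.

Replace every gate of $f$ by an $H$-approximation from Lemma B.1(b), and call the result the *pilot network*. Counting all wirings, the logarithm of the number of possible pilots is $\lesssim H$. We shall find a space of dimension $\lesssim m$, determined by $k$ and the pilot alone, that approximates $F_{2m}-F_m$ within $C\epsilon$.

Pass from $F_m$ to $F_{2m}$ by changing one layer at a time. Let $\Delta_j$ be the change in output when layer $j$ is changed. Put $e=g_j^{[2m]}-g_j^{[m]}$, understood componentwise, and $a=m^{-1/\rho_j}$. If $a\le\epsilon$, Lemma B.2 gives $\|\Delta_j\|_\infty\lesssim\epsilon$, and we discard $\Delta_j$.

Suppose instead that $a>\epsilon$. By Lemma B.3, all later layers have smoothness greater than one. Hence $\Gamma_l=1$ for $l\ge j$, and $\|e\|_\infty\lesssim a$.

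Interpolate layer $j$ by $g_j^{[m]}+se$, $s\in[0,1]$, keeping the other layers as they are at this step. Let $z(x)$ be the input to layer $j$. Let $\mathbf D_s(x)$ be the product of the Jacobians of layers $q,\dots,j+1$, each evaluated at its input in the interpolating network. By the chain rule,
$$\Delta_j(x)=\int_0^1\mathbf D_s(x)\,e(z(x))\,\mathrm ds .$$

Define $\tilde z$ and $\tilde{\mathbf D}$ in the same way from the pilot. Since $m\ge H$, all gates of both networks are $H$-approximations of the true gates. Lemma B.2 therefore shows that $|z-\tilde z|\lesssim B_j^{1/\alpha_j}$, and that the inputs to layer $l>j$ differ by $\lesssim B_l$.

If $\beta_j>1$, the components of $e$ have gradients $\lesssim a^{1-1/\beta_j}$. If $\beta_j\le1$, they have $C^{\beta_j}$ norms $\lesssim1$. In both cases,
$$|e(z)-e(\tilde z)|\lesssim a^{1-1/\gamma_j}B_j .$$
For $l>j$, the Jacobian of layer $l$ changes by $\lesssim b_l^{1-1/\beta_l}$ when its gates are replaced by those of the pilot. It changes by $\lesssim B_l^{(\beta_l\wedge2)-1}$ when its input is replaced. All Jacobians are bounded. Consequently,
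$$\big\|\Delta_j-\tilde{\mathbf D}\,e(\tilde z)\big\|_\infty\lesssim a^{1-1/\gamma_j}B_j+a\sum_{l>j}\Big(b_l^{1-1/\beta_l}+B_l^{(\beta_l\wedge2)-1}\Big)\lesssim\epsilon,$$
where the last step is Lemma B.3.

For a fixed pilot, the function $\tilde{\mathbf D}\,e(\tilde z)$ depends linearly on $e$. Each component of $e$ lies in the space $\mathcal S_{2m}$ of layer $j$. So this function lies in a space of dimension $\lesssim m$ determined by the pilot. Let $V_k$ be the sum of these spaces over the layers $j$ with $m^{-1/\rho_j}>\epsilon$. Let $\mathcal V_k$ collect the spaces $V_k$ over all pilots.

These families have the stated sizes. Each of the $L+2$ terms in (B.2) has been approximated within $C\epsilon$, which completes the proof. ∎

### B.3 Proof of Theorem 3

Take the families of Theorem 2 with $L=\lceil\frac{\tau}{2+\tau}\log_2n\rceil$, and adjoin $f_0$ to every space in $\mathcal V_1$. Then $E_k\lesssim2^k$ for $k\le L$, and $E_{L+1}\lesssim L2^L$. Hence
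$$\sum_{k=1}^{L+1}\big(\sqrt{D_kE_k}+E_k\big)\lesssim L2^L .$$
For $f_P\in\mathcal G$, the right side of (3) is therefore
$$\lesssim L^22^{-2L/\tau}+\frac{L2^L}{n}\lesssim n^{-2/(2+\tau)}\log^2n .$$
Theorem 1 gives the result. ∎

### B.4 Proof of Theorem 4

Let $f$ and $\tilde f$ be independent draws from a prior on $\mathcal G$. The likelihood ratio of the mixture of the $P_f^{\otimes2n}$ with respect to $P_0^{\otimes2n}$ is $\mathbb E_f\prod_i(1+Y_if(X_i))$. Its second moment under the null is
$$\mathbb E\big(1+\langle f,\tilde f\rangle\big)^{2n}\le\mathbb E\exp\big(2n\langle f,\tilde f\rangle\big).$$
It therefore suffices to construct priors such that
$$\mathbb P(\|f\|_1\ge\varepsilon_n)\to1\qquad\text{and}\qquad\limsup_{n\to\infty}\mathbb E\exp\big(2n\langle f,\tilde f\rangle\big)\le1. \tag{B.3}$$
Indeed, the second condition makes the total variation distance between the mixture and the null tend to zero.

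Put $\epsilon=n^{-1/(2+\tau)}$. Let $j$ attain the maximum in (2), and set
$$t=t_j,\qquad\Gamma=\Gamma_j,\qquad N=\lceil\epsilon^{-1/(\beta_j\Gamma)}\rceil,\qquad m=N^t\asymp\epsilon^{-\rho_j}.$$
Let $\sigma_{\mathbf a}$, $\mathbf a\in\{0,\dots,N-1\}^t$, be independent uniform signs. Fix a nonzero smooth function $\varphi:\mathbb R\to[0,1]$ supported in $(0,1)$.

We use the following normalization. Suppose that the gates of a network have Hölder norms $\lesssim1$ on every fixed cube. Replace $g_l$ by $c_{l+1}g_l(\cdot/c_l)$, where $c_0=1$ and the constants $c_1,c_2,\dots$ are chosen successively small enough. All Hölder norms on the unit cubes are then at most $r\wedge1$. Thus a fixed positive multiple of the original output belongs to $\mathcal G$.

**The case $j=0$.** Here $\tau=\rho_0/2$, and we use Ingster's prior. Layer 0 computes
$$N^{-\beta_0}(\log n)^{-1/\Gamma}\sum_{\mathbf a}\sigma_{\mathbf a}\prod_{l\le t}\varphi(Nx_l-a_l),$$
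and each later layer $l$ applies $[\cdot]^{\alpha_l}$. By (F1) and disjointness of the supports, we obtain
$$f=A\sum_{\mathbf a}\sigma_{\mathbf a}\prod_{l\le t}\varphi(Nx_l-a_l)^\Gamma\in\mathcal G,\qquad A\asymp\epsilon/\log n .$$
Then $\|f\|_1\asymp A$. The inequality $\cosh x\le e^{x^2/2}$ gives $\mathbb E\exp(2n\langle f,\tilde f\rangle)\le\exp(2n^2A^4/m)\to1$. This proves (B.3).

**The case $j\ge1$.** Choose $i<j$ with $\kappa_j=\rho_i/\gamma_j$, and put
$$s=t_i,\quad\Theta=\prod_{i<l<j}\alpha_l,\quad R=\lceil N^{1/(\Theta\beta_i)}\rceil,\quad H=R^s,\quad K=\lceil\log_2H\rceil,\quad T=2^{s+2}K .$$
Since $\Theta\beta_j\Gamma=\gamma_j\Gamma_i$, we have $H\asymp\epsilon^{-\kappa_j}$. Consequently,
$$K\asymp\log n,\qquad\max\{\sqrt{mH},H\}\asymp\epsilon^{-\tau}=n\epsilon^2. \tag{B.4}$$

*Step 1: a profile that nearly vanishes on average under a random shift.* Let $p_k=\binom Kk2^{-K}$, and define
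$$\psi^\circ=\sum_{k=0}^K(-1)^kp_k^{1/\Gamma}\varphi(\cdot-k),\qquad\psi=[\psi^\circ]^\Gamma=\sum_{k=0}^K(-1)^kp_k\,\varphi(\cdot-k)^\Gamma .$$
Both functions are bounded by one and supported in $(0,K+1)$. Each derivative of $\psi^\circ$ is bounded independently of $K$. Since $1/(K+1)\le\sum_kp_k^2\le1$, we have $K^{-1}\lesssim\int\psi^2\le1$.

Let $U$ be binomial with parameters $K$ and $1/2$. Then $\mathbb E\psi(\cdot-U)$ is a combination of integer translates of $\varphi^\Gamma$. Its coefficients are those of the polynomial
$$\Big(\frac{1-w}2\Big)^K\Big(\frac{1+w}2\Big)^K=\Big(\frac{1-w^2}4\Big)^K .$$
Therefore
$$\sup_x|\mathbb E\psi(x-U)|\le2^{-K}\le1/H. \tag{B.5}$$

*Step 2: the prior.* Fix a smooth $\chi:\mathbb R^s\to[0,1]$ that equals one on $[-1/2,1/2]^s$ and is supported in $(-1,1)^s$. Let $U_v$, $v\in\mathbb Z^s$, be independent copies of $U$. For a point $\zeta\in[0,1]^s$ to be fixed in Step 4, put
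$$u(y)=K+\sum_vU_v\,\chi(Ry-v-\zeta).$$
Then $1\le u/K\le1+2^s$, and the derivatives of $u/K$ of order $k$ are $\lesssim R^k$. Only $\lesssim H$ of the variables $U_v$ affect $u$ on $[-1,1]^s$.

For $a\in\{0,\dots,N-1\}$, define
$$\phi_a^u(y)=\psi\big(T(Ny_1-a)-u(y)\big),\qquad\phi_a(x)=\psi\big(T(Nx-a)\big).$$
By the choice of $T$, the function $\phi_a^u$ vanishes outside the slab $a/N<y_1<(a+1)/N$, whatever $u$ is. Likewise, $\phi_a$ vanishes outside $(a/N,(a+1)/N)$.

At every $y$, some $U_v$ enters $u(y)$ with coefficient exactly one. Conditioning on the other variables and applying (B.5), we get
$$|\mathbb E\phi_a^u(y)|\le1/H\qquad\text{for all }y. \tag{B.6}$$

Let $u'$ be an independent copy of $u$. By (4), we can choose disjoint groups of input coordinates $y,y'\in[-1,1]^s$ and $x_3,\dots,x_t$. The prior is
$$f=A\sum_{\mathbf a}\sigma_{\mathbf a}\,\phi^u_{a_1}(y)\,\phi^{u'}_{a_2}(y')\prod_{l=3}^t\phi_{a_l}(x_l),\qquad A=c\,(NT)^{-\beta_j\Gamma}\asymp\epsilon K^{-\beta_j\Gamma}. \tag{B.7}$$

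*Step 3: membership in $\mathcal G$.* Put
$$z=\Big(y_1-\frac{u(y)}{NT},\ y_1'-\frac{u'(y')}{NT},\ x_3,\dots,x_t\Big),\qquad h(z)=\sum_{\mathbf a}\sigma_{\mathbf a}\prod_{l\le t}\psi^\circ\big(T(Nz_l-a_l)\big).$$
The terms of $h$ have disjoint supports, so $f=A[h(z)]^\Gamma$. By (F1),
$$\big\|(u/(NT))^{1/\Theta}\big\|_{C^{\beta_i}}\lesssim N^{-1/\Theta}R^{\beta_i}\lesssim1,\qquad\big\|(NT)^{-\beta_j}h\big\|_{C^{\beta_j}}\lesssim1 .$$

We assemble the network as follows, setting unused components to zero.

- Layers before $i$ copy the chosen coordinates.
- If $j=i+1$, then $\Theta=1$ and layer $i$ outputs $z$.
- If $j>i+1$, layer $i$ outputs $y_1,y_1',x_3,\dots,x_t$, together with $(u/(NT))^{1/\Theta}$ and $(u'/(NT))^{1/\Theta}$. Each layer $l$ with $i<l<j-1$ applies $[\cdot]^{\alpha_l}$ to the last two values and copies the others. Layer $j-1$ then outputs $z$, using two gates of the form $(w,w')\mapsto w-[w']^{\alpha_{j-1}}$.
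- Layer $j$ applies $(NT)^{-\beta_j}h$. Each later layer $l$ applies $[\cdot]^{\alpha_l}$.

Condition (4) provides the required widths and numbers of variables. After normalization, we obtain $f\in\mathcal G$ for a suitable constant $c$ in (B.7).

*Step 4: separation from zero.* Put
$$\omega=N\|\phi_a\|_2^2=\frac1{2T}\int\psi^2,\qquad Q(u)=\sum_a\|\phi_a^u\|_2^2 .$$
Then $K^{-2}\lesssim\omega\le1$. If $\zeta$ is drawn uniformly from $[0,1]^s$, the law of $u(y)$ does not depend on $y$. Fubini's theorem then gives $\mathbb EQ(u)=\omega$. We may therefore fix $\zeta$ so that $\mathbb EQ(u)\ge\omega$.

Changing one $U_v$ changes $Q(u)$ by $\lesssim1/H$. Since $H\omega^2\to\infty$, (F4) shows that $Q(u)$ and $Q(u')$ are at least $\omega/2$ with probability tending to one. On this event, using $|f|\le A$,
$$\|f\|_1\ge\frac{\|f\|_2^2}{A}=A\,Q(u)Q(u')\,\omega^{t-2}\gtrsim\epsilon\,K^{-\beta_j\Gamma-2t}.$$
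This proves the first part of (B.3), for a large enough exponent $C$ in $\varepsilon_n$.

*Step 5: the overlap of two displacement fields.* Let $\tilde u$ be an independent copy of $u$. Define
$$G_a=N\langle\phi_a^u,\phi_a^{\tilde u}\rangle,\qquad S=\frac1N\sum_aG_a^2,\qquad J=N\wedge R .$$
Then $|G_a|\le1$ and $S\le1$. By (B.6), $|\mathbb EG_a|\le H^{-2}$. We claim that, for some constant $c_*>0$,
$$\mathbb E\exp(c_*HS)\le e^J. \tag{B.8}$$

The pair $(U_v,\tilde U_v)$ acts on a cube of side $2/R$, whereas $G_a$ involves a slab of width $1/N$. This has three consequences.

- The number of pairs that enter a given $G_a$ is $\lesssim(1+R/N)R^{s-1}\lesssim H/J$.
- Changing one pair changes $G_a$ by $\lesssim N\min\{1/N,1/R\}R^{1-s}=J/H$.
- Each pair enters at most $k=\lceil CN/J\rceil$ of the $G_a$, for a constant $C\ge1$.

By the first two statements, the sum of the squared differences in (F4) is $\lesssim J/H$. Together with the bound on the mean, this gives $\mathbb E\exp(cHG_a^2/J)\le e$ for a small constant $c$. By the third statement and (F5),
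$$\mathbb E\exp\Big(\frac{cH}{Jk}\sum_aG_a^2\Big)\le e^{N/k}\le e^J .$$
Since $Jk\lesssim N$, the claim (B.8) follows.

*Step 6: the second moment.* Define $G_a'$ and $S'$ from $(u',\tilde u')$ in the same way. Put $\lambda=2nA^2$. By (B.4) and (B.7),
$$\lambda=\eta\max\{\sqrt{mH},H\}\qquad\text{with }\eta\to0 .$$
Disjointness of the slabs gives
$$2n\langle f,\tilde f\rangle=\frac{\lambda\,\omega^{t-2}}m\sum_{\mathbf a}\sigma_{\mathbf a}\tilde\sigma_{\mathbf a}G_{a_1}G'_{a_2}.$$
We average over the signs using $\cosh x\le\exp(\min\{x^2,|x|\})$ and the Cauchy–Schwarz inequality. This yields
$$\mathbb E\exp\big(2n\langle f,\tilde f\rangle\big)\le\mathbb Ee^\Xi,\qquad\Xi=\min\Big\{\frac{\lambda^2SS'}m,\ \lambda\sqrt{SS'}\Big\}.$$

Let $W=c_*H\max\{S,S'\}$. By (B.8), $\mathbb P(W>J+x)\le2e^{-x}$ for $x\ge0$. Since $s,t\ge2$, we also have $J^2\le m\wedge H$. Take $n$ so large that $\eta\le1$.

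If $W\le2J$, the first expression in $\Xi$ gives
$$\Xi\lesssim\eta^2J^2\max\{1/H,1/m\}\le\eta^2 .$$
If $W>2J$, use the first expression when $m\ge H$ and the second when $m<H$. Because $S,S'\le1$, both give
$$\Xi\lesssim\eta W\le2\eta(W-J).$$
Thus $\Xi\le C\eta\,(1+(W-J)_+)$ in all cases. The variable $(W-J)_+$ has an exponential tail uniformly in $n$, so $\mathbb Ee^\Xi\to1$. This proves the second part of (B.3), and hence the theorem. ∎

## Appendix C. Further Discussions

**Adaptation.** A single test attains the exponent of Theorem 3 for all compositional classes simultaneously. Enumerate the classes with rational smoothness indices and integer radius. Run the test for the $k$-th class at level $2^{-k}\delta$, and reject if any of these tests rejects. The combined test has level $\delta$.

Every compositional class is contained in an enumerated class with the same architecture and arbitrarily close smoothness indices. Moreover, $\tau$ is continuous in these indices. Hence, for every class and every $\eta>0$, the combined test has power at least $1-\delta$ at separation $n^{-1/(2+\tau)+\eta}$ once $n$ is large.

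**The role of the input dimension.** Suppose all layers have parameters $(\beta,t)$ with $\beta>1$, and $d=t$. Then $\mathcal G$ is contained in a Hölder-$\beta$ ball in $t$ variables. Theorem 1, applied to a single space $\mathcal S_m$ from Lemma B.1 with $f_0$ adjoined, gives separation $\lesssim m^{-\beta/t}+m^{1/4}n^{-1/2}$. Optimizing over $m$ yields Ingster's rate. The slower rate of Corollary 5 therefore requires additional input variables, so some condition on the dimensions in (4) is unavoidable. We do not claim that $3t-2$ is the smallest sufficient number.
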